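# Stochastic Compositional Gradient Descent: Exact Rates of Convergence and the Cost of Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic compositional gradient descent (SCGD) minimizes $\mathbf E_v[f_v(\mathbf E_w[g_w(x)])]$ while tracking the inner expectation with a moving average. Wang, Fang and Liu proved the rates $\mathcal O(k^{-1/4})$ and $\mathcal O(k^{-2/3})$ for convex and strongly convex problems. For smooth problems, their accelerated variant attains $\mathcal O(k^{-2/7})$ and $\mathcal O(k^{-4/5})$. We determine the exact worst-case rates of both algorithms, and find that their ranking is the opposite of what these bounds suggest.

With proportional stepsizes, the basic algorithm converges at rate $k^{-1/3}$ for convex problems, $k^{-1}$ for strongly convex problems, and $k^{-1/2}$ for weakly convex problems. The inner function may be nonsmooth, and neither layer needs to be convex or monotone. The last two rates are optimal among all algorithms, and no choice of stepsizes improves the first. For the accelerated algorithm, no choice of stepsizes improves $k^{-2/7}$ or $k^{-4/5}$, even if all future samples are known in advance. The upper bounds extend to compositions of any fixed depth.

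## 1 Introduction

Stochastic gradient descent (SGD) needs an unbiased sample of the gradient. When the objective is a nonlinear function of an expectation, a single observation does not provide one. The standard remedy is to keep a moving average of the expectation and substitute it into the chain rule. In this paper, we determine how much this substitution costs.

Consider the problem

$$\min_{x\in\mathcal X}\ \big\{F(x)=f(g(x))\big\},\qquad f(y)=\mathbf E[f_v(y)],\quad g(x)=\mathbf E[g_w(x)],\tag{1}$$

where $\mathcal X\subset\Re^n$ is closed and convex, $g:\Re^n\to\Re^m$ is Lipschitz continuous, and $f:\Re^m\to\Re$ is smooth. A sampling oracle supplies noisy values $g_w(x)$, noisy generalized Jacobians $\widetilde\nabla g_w(x)\in\Re^{n\times m}$, and noisy gradients $\nabla f_v(y)$. Convexity, when assumed, is assumed of $F$ only.

Wang, Fang and Liu [15] gave the first convergence rates for this problem. Their *basic SCGD* moves $x_k$ with stepsize $\alpha_k$ and updates an estimate $y_k$ of $g(x_k)$ with stepsize $\beta_k$. Their *accelerated SCGD* samples $g$ at extrapolated points in order to reduce the lag of this estimate. They asked whether the resulting rates can be improved, and conjectured that problem (1) is intrinsically harder than minimizing a single expectation.

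Let us explain the difficulty. The moving average remembers about $1/\beta_k$ iterations, and each iteration moves $x_k$ by about $\alpha_k$. This suggests a mean squared tracking error of order $\beta_k+(\alpha_k/\beta_k)^2$, which vanishes only if the two stepsizes have different time scales. If $g$ is smooth, a Taylor expansion shows that successive moves largely cancel. If $g$ is nonsmooth, this expansion is unavailable, and the subgradients need not become small near a solution.

We show that the cancellation follows from the convexity, or weak convexity, of $F$. To stay far from their own moving average, the iterates must keep decreasing the objective. This removes the term $(\alpha_k/\beta_k)^2$ for the basic algorithm. Extrapolation, in contrast, multiplies every move by $1/\beta_k$ before any cancellation can occur. The resulting bias is real, and we show that no stepsizes avoid it.

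**Related Works** For smooth problems, Wang, Liu and Fang [16] proved the nonconvex rate $k^{-4/9}$ for the accelerated iteration. The rate $k^{-1/2}$ was then reached by averaging gradients [9] and by correcting the moving average [5].

Closest to our upper bounds are three analyses of unmodified coupled iterations. Chen, Sun and Yin [6] obtained $k^{-1/2}$ for SCGD on smooth nonconvex problems. Shen and Chen [14] treated several coupled sequences with smooth fixed-point maps, including the strongly monotone case. Chandak [4] obtained $\mathcal O(1/k)$ for contractive iterations with Lipschitz drifts. These results do not cover the discontinuous drift that a nonsmooth $g$ produces.

For convex problems, Zhang and Lan [19] obtained optimal rates with a primal-dual method, assuming convex layers and a monotone outer function (or an affine inner one). Multilevel Monte Carlo estimators give the rates of SGD up to logarithms for smooth nested problems [10]. Ruszczyński [13] proved convergence of a corrected single-time-scale method for nonsmooth problems. Deeper compositions are studied in [17, 3, 11].

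We know of no earlier $\mathcal O(1/k)$ bound under the nonsmooth hypotheses of [15]. We also know of no earlier determination of the convex rate of either SCGD algorithm.

Three ingredients of our proofs come from other work. Comparing a subgradient iterate with an average of its predecessors is the device of Zamani and Glineur [18], and a related Lyapunov function appears in Mai and Johansson [12]. The Moreau envelope argument is due to Davis and Drusvyatskiy [7]. Drori and Shamir [8] used noise in fresh orthogonal directions to prove lower bounds for SGD with arbitrary stepsizes.

**Scope of Work** Our contributions are as follows.

- We prove that the basic SCGD needs no separation of time scales, even when $g$ is nonsmooth. It attains the optimal order in $k$ for strongly convex and weakly convex problems.
- We prove that its exact rate for convex problems is $k^{-1/3}$. The lower bound holds for a linear objective in one variable with smooth layers.
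- We prove that the known rates of the accelerated SCGD are tight. In the worst case, it is therefore slower than the basic algorithm.
- We extend the upper bounds to general contractive trackers, and the $k^{-1/3}$ lower bound to the corrected method of [5].

Table 1: Worst-case errors after $k$ iterations.

| | Basic SCGD, bound in [15] | Basic SCGD, best stepsizes | Accelerated SCGD, best stepsizes (smooth $g$) |
|---|---|---|---|
| Convex (optimality gap) | $\mathcal O(k^{-1/4})$ | $\Theta(k^{-1/3})$ | $\Theta(k^{-2/7})$ |
| Strongly convex (squared distance) | $\mathcal O(k^{-2/3})$ | $\Theta(k^{-1})$ | $\Theta(k^{-4/5})$ |
| Nonconvex (squared stationarity) | $\mathcal O(k^{-1/4})$ | $\Theta(k^{-1/2})$ | $\Theta(k^{-4/9})$, for nonincreasing $\alpha_k$ |

The upper bounds in the last column are from [15, 16]. The lower bounds $k^{-1}$ and $k^{-1/2}$ are those of ordinary stochastic optimization [1, 2]. All other bounds in the last two columns are proved here.

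Section 2 proves the upper bounds, Section 3 proves the lower bounds, and Section 4 gives the extensions.

**Notations** We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_{\mathcal X}$ for the projection on $\mathcal X$, and $F^*=\inf_{\mathcal X}F$. We write $\mathbf E_k$ for expectation conditional on the samples drawn before iteration $k$. The positive constants $c,C$ may change from line to line, and never depend on $k$, $n$ or $m$. In upper bounds, they may depend on the constants in the hypotheses, on $F(x_0)-F^*$, and on $\|y_0-g(x_0)\|$. In lower bounds, they are absolute.

## 2 The Basic Algorithm on a Single Time Scale

**Algorithm 1** Basic SCGD [15]

**Input:** $x_0\in\mathcal X$, $y_0\in\Re^m$, stepsizes $\{\alpha_k\},\{\beta_k\}\subset(0,1]$. For $k=0,1,\ldots$, update

$$y_{k+1}=(1-\beta_k)y_k+\beta_kg_{w_k}(x_k),$$

$$x_{k+1}=\Pi_{\mathcal X}\{x_k-\alpha_kh_k\},\qquad h_k=\widetilde\nabla g_{w_k}(x_k)\nabla f_{v_k}(y_{k+1}).$$

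We denote by $\widehat x_k$ the average of $x_t$ over $\lceil k/2\rceil\le t\le k$.

### 2.1 Preliminaries

The following conditions are those of [15], with weak convexity allowed. The convex case is $\rho=0$.

**Assumption 1** *Let $C_g,C_f,V_g,L_f>0$ and $\rho\ge0$. For all $x,p\in\mathcal X$ and $y\in\Re^m$:*

*(i) $F+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal X$, and $F^*>-\infty$.*

*(ii) The pairs $(w_k,v_k)$ are i.i.d., and $\widetilde\nabla F(x):=\mathbf E[\widetilde\nabla g_w(x)\nabla f_v(g(x))]$ is a subgradient:*
$$F(p)\ge F(x)+\langle\widetilde\nabla F(x),p-x\rangle-\tfrac\rho2\|p-x\|^2.$$

*(iii) $\|g(x)-g(p)\|^2\le C_g\|x-p\|^2$, $\ \mathbf E\|\widetilde\nabla g_w(x)\|^2\le C_g$, and $\mathbf E\|g_w(x)-g(x)\|^2\le V_g$.*

*(iv) $\mathbf E[\|\nabla f_v(y)\|^2\mid w]\le C_f$, and $\nabla f_v$ is $L_f$-Lipschitz.*

Throughout this section the stepsizes are deterministic and proportional:

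$$\alpha_k=\lambda\beta_k,\qquad 0<\lambda\le\min\Big\{1,\ \frac1{16\rho},\ \frac1{64L_fC_g}\Big\}.\tag{2}$$

Let $e_k=\mathbf E_k[h_k]-\widetilde\nabla F(x_k)$ be the bias of the search direction.

**Lemma 1** *If $p\in\mathcal X$ is determined by the samples drawn before iteration $k$, then*

$$\mathbf E_k\|x_{k+1}-p\|^2\le(1+\rho\alpha_k)\|x_k-p\|^2-2\alpha_k\big(F(x_k)-F(p)\big)+2\alpha_k\|e_k\|\|x_k-p\|+C_fC_g\alpha_k^2.$$

*Proof.* Conditioning on $w_k$ gives $\mathbf E_k\|h_k\|^2\le C_fC_g$. Since the projection is nonexpansive, it suffices to expand $\|x_k-p-\alpha_kh_k\|^2$ and apply Assumption 1(ii). ∎

We now introduce a sequence that appears only in the analysis:

$$u_0=x_0,\qquad u_{k+1}=(1-\gamma_k)u_k+\gamma_kx_k,\qquad\gamma_k=\frac{\beta_k}{1+\beta_k}\in\Big[\frac{\beta_k}2,\beta_k\Big].$$

We measure both iterates against it, and set

$$r_k=\mathbf E\|x_k-u_k\|^2,\qquad d_k=\mathbf E\|y_k-g(u_k)\|^2,\qquad\Delta_k=\mathbf E[F(u_k)]-F^*.$$

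The next lemma is the key step. The size of the subgradients enters it only through a term of order $\alpha_k^2$.

**Lemma 2** *Under Assumption 1 and (2),*

$$r_{k+1}+2\lambda\Delta_{k+1}\le\Big(1-\frac{\beta_k}2\Big)r_k+2\lambda\Delta_k+8\lambda^2\beta_k\mathbf E\|e_k\|^2+C_fC_g\alpha_k^2.$$

*Proof.* Let $R=\|x_k-u_k\|$. Weak convexity gives

$$F(u_{k+1})\le(1-\gamma_k)F(u_k)+\gamma_kF(x_k)+\tfrac\rho2\gamma_k(1-\gamma_k)R^2.$$

Rearranging, and using $\gamma_k/(1-\gamma_k)=\beta_k$, we obtain

$$2\lambda\big(F(u_{k+1})-F(u_k)\big)\le2\alpha_k\big(F(x_k)-F(u_{k+1})\big)+\rho\alpha_kR^2.$$

Add this to Lemma 1 with $p=u_{k+1}$, for which $\|x_k-p\|=R/(1+\beta_k)$. The terms containing $F(x_k)$ cancel:

$$\mathbf E_k\|x_{k+1}-u_{k+1}\|^2+2\lambda\big(F(u_{k+1})-F(u_k)\big)\le\frac{R^2}{(1+\beta_k)^2}+2\rho\alpha_kR^2+2\alpha_k\|e_k\|R+C_fC_g\alpha_k^2.$$

The claim follows by taking expectations and using

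$$(1+\beta_k)^{-2}\le1-\tfrac34\beta_k,\qquad2\rho\alpha_k\le\tfrac18\beta_k,\qquad2\alpha_k\|e_k\|R\le\tfrac18\beta_kR^2+8\lambda^2\beta_k\|e_k\|^2.\qquad∎$$

**Lemma 3** *Under Assumption 1:*

*(a) $d_{k+1}\le(1-\beta_k)d_k+4C_g\beta_kr_k+V_g\beta_k^2$.*

*(b) $\mathbf E\|e_k\|^2\le L_f^2C_g\,\mathbf E\|y_{k+1}-g(x_k)\|^2\le L_f^2C_g\,(2d_k+2C_gr_k+V_g\beta_k^2)$.*

*Proof.* (a) The conditional variance of $y_{k+1}$ is at most $V_g\beta_k^2$, and

$$\mathbf E_k[y_{k+1}]-g(u_{k+1})=(1-\beta_k)\big(y_k-g(u_k)\big)+\beta_k\Big[g(x_k)-g(u_k)-\frac{g(u_{k+1})-g(u_k)}{\beta_k}\Big].$$

The bracket has norm at most $2\sqrt{C_g}\|x_k-u_k\|$. Now apply the convexity of $\|\cdot\|^2$.

(b) The first inequality follows from Assumption 1(iii)-(iv) and the Cauchy-Schwarz inequality. For the second, use $\mathbf E_k\|y_{k+1}-g(x_k)\|^2\le\|y_k-g(x_k)\|^2+V_g\beta_k^2$, and add and subtract $g(u_k)$. ∎

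### 2.2 Convergence of the Tracking Error

Define $M_k=r_k+d_k/(16C_g)$ and $W_k=M_k+2\lambda\Delta_k$.

**Theorem 4 (Tracking on a Single Time Scale)** *Under Assumption 1 and (2),*

$$W_{k+1}\le W_k-c\beta_kM_k+C\beta_k^2,\qquad\mathbf E\|e_k\|^2\le C(M_k+\beta_k^2).\tag{3}$$

*Consequently, $\sum_{t<k}\beta_t\mathbf E\|y_{t+1}-g(x_t)\|^2\le C\big(1+\sum_{t<k}\beta_t^2\big)$.*

*Proof.* Lemma 3(b) gives $\mathbf E\|e_k\|^2\le32(L_fC_g)^2M_k+C\beta_k^2$. Divide Lemma 3(a) by $16C_g$ and add it to Lemma 2:

$$W_{k+1}\le W_k-\tfrac14\beta_kM_k+256(\lambda L_fC_g)^2\beta_kM_k+C\beta_k^2.$$

By (2), we have $256(\lambda L_fC_g)^2\le1/16$, which proves (3). The last claim follows by summing (3) and applying Lemma 3(b). ∎

The corresponding estimate in [15] has an additional term $\sum_t\alpha_t^2/\beta_t$. That term is what forces two time scales there.

### 2.3 Rate of Convergence

For convex problems with a minimizer $x^*$, let $A_k=\mathbf E\|x_k-x^*\|^2$ and $\Gamma_k=\mathbf E[F(x_k)]-F^*$. Convexity gives

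$$\Delta_{k+1}\le(1-\beta_k/2)\Delta_k+\beta_k\Gamma_k.\tag{4}$$

**Theorem 5 (Convergence Rate for Convex Problems)** *Let Assumption 1 hold with $\rho=0$, and let $\mathcal X$ have diameter at most $D$. With (2) and $\beta_k=(k+1)^{-2/3}$,*

$$\mathbf E[F(\widehat x_k)-F^*]=\mathcal O(k^{-1/3}).$$

*Proof.* Let $J_k=A_k+\lambda\Delta_k+W_k$. This sequence is bounded. Indeed, $A_k,r_k\le D^2$ and $\Delta_k\le D\sqrt{C_fC_g}$, while Lemma 3(a) gives $d_k\le\max\{d_0,4C_gD^2+V_g\}$.

Lemma 1 with $p=x^*$ and the second inequality in (3) give

$$A_{k+1}\le A_k-2\lambda\beta_k\Gamma_k+C\beta_k\sqrt{M_k}+C\beta_k^2.$$

Adding the first inequality in (3) and $\lambda$ times (4), we obtain

$$J_{k+1}\le J_k-c\beta_k(\Gamma_k+W_k)+C\beta_k\sqrt{M_k}+C\beta_k^2.\tag{5}$$

Fix $j\ge1$ and put $U_j=j^{1/3}W_j$. Over the range $j\le t\le2j$, we have $\sum\beta_t=\Theta(j^{1/3})$ and $\sum\beta_t^2=\mathcal O(j^{-1/3})$. By (3), $\sum\beta_tM_t\le C(W_j+j^{-1/3})$. The Cauchy-Schwarz inequality then gives $\sum\beta_t\sqrt{M_t}\le C(1+\sqrt{U_j})$. Summing (5) yields

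$$\sum_{t=j}^{2j}\beta_t(\Gamma_t+W_t)\le C\big(1+\sqrt{U_j}\big).\tag{6}$$

Let $i\in\{2j,2j+1\}$. By (3), $W_i\le W_t+Cj^{-1/3}$ for every $t\in[j,2j]$. Multiplying by $\beta_t$, summing, and using (6), we obtain $U_i\le C(1+\sqrt{U_j})$. By induction, $\{U_j\}$ is bounded.

Thus (6) gives $\sum_{t=j}^{2j}\Gamma_t\le Cj^{2/3}$. Take $j=\lceil k/2\rceil$ and use the convexity of $F$. ∎

As in [15], strong convexity is needed only in the form

$$F(x)-F^*\ge\sigma\|x-x^*\|^2,\qquad\forall x\in\mathcal X.\tag{7}$$

**Theorem 6 (Convergence Rate for Strongly Convex Problems)** *Let Assumption 1 hold with $\rho=0$, and let (7) hold with $\sigma>0$. With (2) and $\beta_k=K/(k+K)$, where $K$ is a sufficiently large constant,*

$$\mathbf E\|x_k-x^*\|^2=\mathcal O(1/k),\qquad\mathbf E[F(\widehat x_k)-F^*]=\mathcal O(1/k).$$

*Proof.* By (7), $2\|e_k\|\|x_k-x^*\|\le\frac12(F(x_k)-F^*)+\frac2\sigma\|e_k\|^2$. Lemma 1 and (3) therefore give

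$$A_{k+1}\le A_k-\tfrac32\lambda\beta_k\Gamma_k+C\beta_kM_k+C\beta_k^2.$$

Let $J_k=A_k+\lambda\Delta_k+\Lambda W_k$. For a sufficiently large constant $\Lambda$, (3) and (4) give

$$J_{k+1}\le J_k-\beta_k\big(\tfrac\lambda2\Gamma_k+\tfrac\lambda2\Delta_k+M_k\big)+C\beta_k^2.$$

Since $A_k\le\Gamma_k/\sigma$, there is $c_0\in(0,1]$, independent of $\{\beta_k\}$, such that

$$J_{k+1}\le(1-c_0\beta_k)J_k-\tfrac\lambda4\beta_k\Gamma_k+C\beta_k^2.\tag{8}$$

Take $K\ge2/c_0$. Then $J_{k+1}\le(1-\frac2{k+K})J_k+\frac C{(k+K)^2}$, and induction gives $J_k=\mathcal O(1/k)$. This proves the first claim. Summing (8) over $\lceil k/2\rceil\le t\le k$ gives $\sum\Gamma_t=\mathcal O(1)$, which proves the second. ∎

For $\rho>0$, we follow [7] and measure stationarity through the Moreau envelope

$$\overline F(x)=\min_{p\in\mathcal X}\{F(p)+\rho\|p-x\|^2\}.$$

If $p$ attains the minimum, then $\nabla\overline F(x)=2\rho(x-p)$. When $\mathcal X=\Re^n$ and $\nabla F$ is $\rho$-Lipschitz, we have $\|\nabla F(x)\|\le\frac32\|\nabla\overline F(x)\|$.

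**Theorem 7 (Convergence Rate for Nonconvex Problems)** *Let Assumption 1 hold with $\rho>0$. With (2) and $\beta_t=k^{-1/2}$ for all $t<k$,*

$$\frac1k\sum_{t<k}\mathbf E\|\nabla\overline F(x_t)\|^2=\mathcal O(k^{-1/2}).$$

*Proof.* Let $p$ attain the minimum defining $\overline F(x_t)$. The minimized function is $\rho$-strongly convex, so $F(x_t)-F(p)\ge\frac32\rho\|x_t-p\|^2$. Also $\overline F(x_{t+1})\le F(p)+\rho\|x_{t+1}-p\|^2$. Lemma 1 gives

$$\begin{aligned}\mathbf E_t\overline F(x_{t+1})&\le\overline F(x_t)-2\rho^2\alpha_t\|x_t-p\|^2+2\rho\alpha_t\|e_t\|\|x_t-p\|+C\alpha_t^2\\&\le\overline F(x_t)-\tfrac14\alpha_t\|\nabla\overline F(x_t)\|^2+\alpha_t\|e_t\|^2+C\alpha_t^2.\end{aligned}$$

Since $\sum_{t<k}\beta_t^2=1$, (3) implies $\sum_{t<k}\alpha_t\mathbf E\|e_t\|^2\le C$. Sum over $t<k$ and use $F^*\le\overline F\le F$ on $\mathcal X$. ∎

## 3 Lower Bounds for Smooth Convex Optimization

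We now show that Theorem 5 is tight, and that the following algorithm is slower.

**Algorithm 2** Accelerated SCGD [15]

**Input:** as in Algorithm 1. For $t=0,1,\ldots$, update

$$x_{t+1}=\Pi_{\mathcal X}\{x_t-\alpha_t\nabla g_{w_t}(x_t)\nabla f_{v_t}(y_t)\},\qquad z_{t+1}=x_t+\frac{x_{t+1}-x_t}{\beta_t},$$

$$y_{t+1}=(1-\beta_t)y_t+\beta_tg_{w_{t+1}}(z_{t+1}).$$

Fix the number of iterations $k\ge1$. By an *output* we mean any point in the convex hull of $x_0,\ldots,x_k$. Our instances satisfy the following condition, which implies Assumption 1 and the smoothness hypotheses of [15].

**Assumption 2** *The objective $F$ is convex and attains its minimum. The outer function is deterministic, $\widetilde\nabla g_w=\nabla g_w$, and $y_0=g(x_0)$. On the whole space, $\nabla f$ and $\nabla g_w$ are bounded and Lipschitz, and $g_w-g$ is bounded, all with absolute constants.*

### 3.1 Preliminaries

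Our instances contain barriers that are absent from $F$ but appear whenever $y_t$ is inaccurate.

Fix a smooth function $s:\Re\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\delta\in(0,1/2]$, set

$$\epsilon=\delta/20,\qquad Q=1+k\delta^2,\qquad\phi(a,\xi)=\delta^2\sin(a/\delta)\,s(\|\xi\|^2/\delta^2).$$

Here $a$ is a scalar and $\xi$ is a vector. We have $\phi(a,0)=0$, $\|\nabla\phi\|\le C\delta$ and $\|\nabla^2\phi\|\le C$ in every dimension. We also use the Huber function $\psi$, given by $\psi(a)=a^2/2$ for $|a|\le1$ and $\psi(a)=|a|-1/2$ otherwise.

Let $w$ be uniform on the $2N$ signed coordinate vectors of $\Re^N$, where $N=5(k+1)^2$. Let $\mathcal E$ be the event that $w_0,\ldots,w_k$ are mutually orthogonal. A union bound gives $\mathbf P(\mathcal E)\ge0.9$. *All arguments below are deterministic on $\mathcal E$.* They therefore cover all stepsize sequences in $(0,1]$ simultaneously, however these are chosen.

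In each instance, the algorithm evaluates $\nabla\phi$ at points $(a_t,\xi_t)$, where $\xi_0=0$. One block $\zeta_t$ of $\xi_t$ is the moving average of the samples $w$. On $\mathcal E$,

$$\|\zeta_{t+1}\|^2=(1-\beta_t)^2\|\zeta_t\|^2+\beta_t^2.\tag{9}$$

Call a time $t$ *quiet* if $\|\xi_t\|<\delta$. The number $s_t=s(\|\xi_t\|^2/\delta^2)$ equals $1$ at all other times. List the quiet times as $0=t_0<\cdots<t_p\le k$, and define

$$B_i=1-\prod_{t=t_i}^{t_{i+1}-1}(1-\beta_t),\qquad0\le i<p.$$

Thus $B_i$ is the weight given to new samples between two consecutive quiet times. Call $t_i$ *regular* if $i<p$ and $B_i\le1/2$, and *exceptional* otherwise.

**Lemma 8** *On $\mathcal E$, we have $\sum_iB_i\le2Q$, and there are at most $5Q$ exceptional times.*

*Proof.* Let $B=\sum_iB_i$ and $n_i=t_{i+1}-t_i$. The $n_i$ new samples have weights summing to $B_i$, so (9) and the Cauchy-Schwarz inequality give

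$$\|\zeta_{t_{i+1}}\|^2\ge(1-B_i)^2\|\zeta_{t_i}\|^2+\frac{B_i^2}{n_i}\ge\|\zeta_{t_i}\|^2-2B_i\delta^2+\frac{B_i^2}{n_i}.$$

Summing gives $\sum_iB_i^2/n_i\le\delta^2(1+2B)$. Since $\sum_in_i\le k$, we obtain $B^2\le k\delta^2(1+2B)$, and hence $B\le2Q$. The number of exceptional times is at most $1+2B\le5Q$. ∎

The *barriers* are the intervals $[2\pi j\delta-\delta,\ 2\pi j\delta+\delta]$ for $j\ge1$. On them, $\cos(a/\delta)\ge1/2$. The force $P_t=\epsilon-2\epsilon\cos(a_t/\delta)s_t$ therefore satisfies

$$P_t\le3\epsilon\ \text{ always},\qquad P_t\le\epsilon\,\mathbf 1\{t\text{ is quiet}\}\ \text{ if }a_t\text{ lies in a barrier}.\tag{10}$$

Suppose that $a_0=0$ and that $a_t$ exceeds the right endpoint of a barrier for the first time at $\tau'\le k$. Let $\tau$ be the last earlier time at which $a_t$ is below its left endpoint. We call $[\tau,\tau')$ a *crossing*. Then $a_t$ lies in the barrier for $\tau<t<\tau'$.

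**Lemma 9** *Let $a_0=0$ and $a_{t+1}-a_t\le\delta$ for all $t<k$. Suppose that numbers $\chi_t\ge0$ sum to at least $\delta$ over every crossing. Then*

$$\max_{t\le k}a_t\le8\delta+7\sum_{t<k}\chi_t.$$

*Proof.* Consecutive barriers are more than $\delta$ apart, so distinct crossings are disjoint. Their number $j$ thus satisfies $j\delta\le\sum_t\chi_t$. Barrier $j+1$ is not crossed, so $a_t\le2\pi(j+1)\delta+\delta$ for all $t\le k$. ∎

### 3.2 Exact Rate of the Basic Algorithm

**Theorem 10 (Lower Bound for basic SCGD)** *For every $k$, there is an instance satisfying Assumption 2, with $\mathcal X=[0,1]$ and $F$ linear, that has the following property. With probability at least $0.9$, for all stepsizes, every output $\bar x$ of Algorithm 1 satisfies*

$$F(\bar x)-F^*\ge k^{-1/3}/1000.$$

*Proof.* Let $\delta=k^{-1/3}/25$ and $x_0=0$, and define

$$g_w(x)=\big(\psi(x)-\epsilon x,\ x,\ w\big),\qquad f(y^0,a,\zeta)=y^0-\psi(a)+\tfrac1{10}\phi(a,\zeta).$$

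Then $F(x)=-\epsilon x$. Write $y_t=(y_t^0,a_t,\zeta_t)$, so that $\xi_t=\zeta_t$. Algorithm 1 becomes

$$a_{t+1}=a_t+\beta_t(x_t-a_t),\qquad x_{t+1}=\Pi_{[0,1]}\{(1-\alpha_t)x_t+\alpha_t(a_{t+1}+P_{t+1})\}.$$

In particular, $x_t$ is tied to its own moving average. Let $\ell_t=\max\{x_t-a_t,0\}$. Since $a_{t+1}\in[0,1]$ and $x_t-a_{t+1}=(1-\beta_t)(x_t-a_t)$, we have

$$\ell_{t+1}\le\max\{(1-\beta_t)\ell_t,\ P_{t+1}\},\qquad a_{t+1}-a_t\le\beta_t\ell_t.\tag{11}$$

By (10), $\ell_t\le3\epsilon$ for all $t$.

Define $q_t=1$ at quiet times and $q_t=(1-\beta_{t-1})q_{t-1}$ otherwise. The sum of $\beta_tq_t$ over $[t_i,t_{i+1})$ is $B_i$, and its sum over $[t_p,k)$ is at most $1$. Lemma 8 gives $\sum_{t<k}\beta_tq_t\le3Q$.

During a crossing, (10), (11) and induction give

$$\ell_t\le3\epsilon\prod_{j=\tau}^{t-1}(1-\beta_j)+\epsilon q_t,\qquad\tau\le t<\tau'.$$

Multiplying by $\beta_t$ and summing, we obtain

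$$2\delta\le a_{\tau'}-a_\tau\le3\epsilon+\epsilon\sum_{t=\tau}^{\tau'-1}\beta_tq_t.$$

Hence Lemma 9 applies with $\chi_t=\epsilon\beta_tq_t$. For all $t\le k$,

$$x_t\le8\delta+21\epsilon Q+3\epsilon\le11\delta+2k\delta^3<1/2.$$

Every output therefore has optimality gap at least $\epsilon/2=k^{-1/3}/1000$. ∎

### 3.3 Exact Rate of the Accelerated Algorithm

**Theorem 11 (Lower Bounds for accelerated SCGD)** *For every $k$ and each statement below, there is an instance satisfying Assumption 2 on which the statement holds for Algorithm 2 with probability at least $0.9$.*

*(a) The set $\mathcal X$ has diameter at most $3$. For all stepsizes, every output satisfies $F(\bar x)-F^*\ge ck^{-2/7}$.*

*(b) The set $\mathcal X$ has diameter at most $3$, and $F(x)=\frac12\|x\|^2$ on $\mathcal X$. For all stepsizes, every output satisfies $\|\bar x-x^*\|^2\ge ck^{-4/5}$.*

*(c) The problem is unconstrained, and $F(x_0)-F^*=3/2$. For all stepsizes with $\{\alpha_t\}$ nonincreasing, every output satisfies $\|\nabla F(\bar x)\|^2\ge ck^{-4/9}$.*

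The three instances share one construction. Write $x=(a,b)\in\Re\times\Re^N$ and $\omega(b)=\sqrt{1+\|b\|^2}$. Given an objective $F$ and a scalar $\kappa$, define

$$g_w(a,b)=\big(F(a,b)-\tfrac13\sin\langle w,b\rangle,\ a,\ b,\ \omega(b),\ w\big),$$

$$f(y^0,\widetilde a,\widetilde b,\eta,\zeta)=y^0+\kappa\,\phi\big(\widetilde a,\ (\eta-\omega(\widetilde b),\,\zeta)\big).$$

Since $w$ is symmetric, $f\circ g=F$. With $\mathcal B$ the unit ball of $\Re^N$, we make the following choices.

| Part | $\mathcal X$ | $F(a,b)$ | $\kappa$ | $x_0$ |
|---|---|---|---|---|
| (a) | $[0,1]\times\mathcal B$ | $\psi(\lVert(2-a,b)\rVert)+(1-\epsilon)a$ | $1/10$ | $(0,0)$ |
| (b) | $[0,1]\times\mathcal B$ | $4\psi(\lVert(a,b)\rVert/2)$ | $-1$ | $(\delta,0)$ |
| (c) | $\Re\times\Re^N$ | $\psi(2-\epsilon a)+\psi(\lVert b\rVert)$ | $1/10$ | $(0,0)$ |

The functions $\phi$, $\omega$ and $\psi(\|\cdot\|)$ have bounded Lipschitz gradients, so Assumption 2 holds.

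Extrapolation tracks linear coordinates exactly, so $\widetilde a_t=a_t$ and $\widetilde b_t=b_t$. Thus $\xi_t=(S_t,\zeta_t)$, where $S_t=\eta_t-\omega(b_t)$ is the bias caused by extrapolation. In the $b$-component of the search direction, the two terms arising from $\phi$ cancel.

For feasible $x_t$ with $b_t\in\mathcal B$, each objective satisfies $\nabla_bF(x_t)=\theta_tb_t$ for some $\theta_t\in[1/3,1]$. By induction, on $\mathcal E$ the vector $b_t$ lies in $\mathcal B\cap\mathrm{span}(w_0,\ldots,w_{t-1})$, and

$$a_{t+1}=\Pi\big\{a_t-\alpha_t\big(\partial_aF(x_t)+\kappa\delta\cos(a_t/\delta)s_t\big)\big\},\qquad b_{t+1}=(1-\alpha_t\theta_t)b_t+\tfrac13\alpha_tw_t.\tag{12}$$

Here $\Pi$ is the projection on the feasible range of $a$. Since $w_t$ is orthogonal to $b_t$,

$$\|b_{t+1}-b_t\|\ge\alpha_t/3,\qquad\|b_{t+1}\|^2\ge(1-2\alpha_t)\|b_t\|^2+\alpha_t^2/9.\tag{13}$$

**Lemma 12** *On $\mathcal E$, we have $S_{t+1}\ge(1-\beta_t)S_t\ge0$, and*

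$$S_{t+1}\ge(1-\beta_t)S_t+c\min\{\alpha_t^2/\beta_t,\ \alpha_t\}\qquad\text{if }\beta_t\le1/2.\tag{14}$$

*Moreover, $\sum_{t\text{ regular}}\alpha_t\le C\sqrt\delta\,Q$.*

*Proof.* Let $z$ be the $b$-component of $z_{t+1}$, and let $\mathcal D(z,b)=\omega(z)-\omega(b)-\langle\nabla\omega(b),z-b\rangle\ge0$. Since $b_{t+1}=(1-\beta_t)b_t+\beta_tz$,

$$S_{t+1}-(1-\beta_t)S_t=(1-\beta_t)\mathcal D(b_t,b_{t+1})+\beta_t\mathcal D(z,b_{t+1})\ge0.$$

On $2\mathcal B$, the Hessian of $\omega$ is at least $5^{-3/2}I$. Together with convexity along rays, this gives $\mathcal D(z,b)\ge c\min\{\|z-b\|^2,\|z-b\|\}$ for $b\in\mathcal B$. If $\beta_t\le1/2$, then (13) gives $\|z-b_{t+1}\|\ge\alpha_t/(6\beta_t)$. This proves (14).

For every $i<p$, we have $S_{t_{i+1}}\ge(1-B_i)S_{t_i}$. If $t_i$ is regular, then $\beta_{t_i}\le B_i\le1/2$, and at least half of the increment in (14) survives until $t_{i+1}$. Hence

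$$S_{t_{i+1}}\ge(1-B_i)S_{t_i}+c\min\{\alpha_{t_i}^2/B_i,\ \alpha_{t_i}\}.$$

Sum over $i<p$, using $0\le S_{t_i}<\delta$ and Lemma 8:

$$\sum_{t_i\text{ regular}}\min\{\alpha_{t_i}^2/B_i,\ \alpha_{t_i}\}\le C\delta Q.$$

Finally, every $\alpha>0$ satisfies $\alpha\le\sqrt\delta\,B_i+\delta^{-1/2}\min\{\alpha^2/B_i,\alpha\}$, as one sees by considering whether $\alpha\le\sqrt\delta B_i$. Apply this at each regular time and sum. ∎

**Proof of Theorem 11.** (a) On $\mathcal X$, let $R=\|(2-a,b)\|\in[1,\sqrt5]$. Then

$$F(a,b)-F^*\ge\epsilon(1-a),\qquad\partial_aF=\frac{\|b\|^2}{R(R+2-a)}-\epsilon\ge\frac{\|b\|^2}{10}-\epsilon.$$

By (12), $a_{t+1}\le\Pi\{a_t+\alpha_t(P_t-\|b_t\|^2/10)\}$. A step can therefore increase $a_t$ by at most $3\epsilon$, and can increase it only if $\|b_t\|^2\le30\epsilon$.

Consider a crossing. Its first and last steps increase $a_t$, and the projection at $0$ is never active during it. With all sums taken over $\tau<t<\tau'-1$, (10) gives

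$$2\delta-6\epsilon\le a_{\tau'-1}-a_{\tau+1}\le\sum\alpha_t\Big(\epsilon\,\mathbf 1\{t\text{ is quiet}\}-\frac{\|b_t\|^2}{10}\Big).$$

Summing the second inequality in (13) gives

$$2\sum\alpha_t\|b_t\|^2\ge\frac19\sum\alpha_t^2-\|b_{\tau'-1}\|^2\ge\frac19\sum\alpha_t^2-30\epsilon.$$

Combining the two displays, we obtain

$$\delta\le2\delta-7.5\epsilon\le\sum\Big(\epsilon\alpha_t\mathbf 1\{t\text{ is quiet}\}-\frac{\alpha_t^2}{180}\Big).$$

Each summand is at most $45\epsilon^2$, so occasional long steps do not help. Apply Lemma 9 with $\chi_t=\epsilon\alpha_t$ at regular times, $\chi_t=45\epsilon^2$ at exceptional times, and $\chi_t=0$ otherwise. By Lemmas 8 and 12,

$$\max_{t\le k}a_t\le8\delta+C\delta^{3/2}Q\le C(\delta+k\delta^{7/2}).$$

For $\delta=ck^{-2/7}$ with $c$ small, this is at most $1/2$. Every output then has gap at least $\epsilon/2$.

(b) Now $x^*=0$. By induction, $a_t\in[0,\delta]$, and (12) reads

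$$x_{t+1}=(1-\alpha_t)x_t+\alpha_t\varphi_t,\qquad\varphi_t=\big(\delta\cos(a_t/\delta)s_t,\ w_t/3\big).$$

Every output is therefore a convex combination $\bar x=\mu_*x_0+\sum_{t<k}\mu_t\varphi_t$ with $0\le\mu_t\le\alpha_t$.

Suppose that $\|\bar x\|\le\delta/4$. The first coordinate of $\varphi_t$ is nonnegative, and is at least $\delta/2$ unless $t$ is quiet. Since $a_0=\delta$, it follows that $\sum_{t\text{ quiet}}\mu_t\ge1/2$. The orthogonality of the $w_t$ also gives $\sum_t\mu_t^2\le9\|\bar x\|^2\le\delta^2$.

Apply Lemma 12 to the regular times, and Lemma 8 with the Cauchy-Schwarz inequality to the exceptional times:

$$\frac12\le C\sqrt\delta\,Q+\delta\sqrt{5Q}\le C\big(\sqrt\delta+k\delta^{5/2}\big).$$

For $\delta=ck^{-2/5}$ with $c$ small, this is a contradiction. Hence $\|\bar x\|^2>\delta^2/16$.

(c) We have $\partial_aF\ge-\epsilon$, with equality when $a\le1/\epsilon$. Thus $a_{t+1}\le a_t+\alpha_tP_t$. The first step of a crossing advances by at most $3\epsilon$. By (10), Lemma 9 therefore applies with $\chi_t=\epsilon\alpha_t\mathbf 1\{t\text{ is quiet}\}$.

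If $t\ge1$ is quiet, then $\beta_{t-1}<\delta$ by (9). Since also $S_t<\delta$, (14) gives $\alpha_{t-1}\le C\delta$, and monotonicity gives $\alpha_t\le C\delta$. Lemmas 8 and 12 now yield $\sum_{t\text{ quiet}}\alpha_t\le1+C\sqrt\delta\,Q$. Hence $\max_ta_t\le C(\delta+k\delta^{7/2})$.

For $\delta=ck^{-2/9}$ with $c$ small, this is at most $1/\epsilon$. Every output then satisfies $\|\nabla F(\bar x)\|\ge\epsilon$. ∎

### Remarks on Sample Error Complexity

Problem (1) contains ordinary stochastic optimization as the case $f(y)=y$. There, no algorithm has worst-case error of smaller order than $k^{-1}$ for strongly convex objectives [1]. In high dimension, no algorithm has squared gradient norm of smaller order than $k^{-1/2}$ for smooth nonconvex objectives [2]. Theorems 6 and 7 match these bounds. In these two regimes, with the problem constants fixed, composition does not change the order of the error in $k$.

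Theorems 10 and 11 concern the two algorithms, and do not restrict methods built on other estimators, such as those of [10]. The hard instances depend on $k$ and have inner dimension $\mathcal O(k^2)$. We have proved Theorem 11(c) only for nonincreasing $\alpha_t$.

The experiments in [15] favor Algorithm 2. They run Algorithm 1 with separated time scales, so they do not conflict with our results.

## 4 Applications and Extensions

### 4.1 General Trackers and Multi-Level Compositions

Lemma 2 does not depend on how $y_k$ is computed. Let $H$ satisfy

$$\|H(x,y)-H(\bar x,\bar y)\|\le L\|x-\bar x\|+(1-\mu)\|y-\bar y\|$$

for some $L>0$ and $\mu\in(0,1]$. Let $y^*(x)$ be the fixed point of $H(x,\cdot)$. Consider the iteration

$$x_{k+1}=\Pi_{\mathcal X}\{x_k-\lambda\beta_kh_k\},\qquad y_{k+1}=(1-\beta_k)y_k+\beta_kH_k,\tag{15}$$

where $H_k$ has conditional mean $H(x_k,y_k)$ and conditional variance at most $V$.

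**Theorem 13 (Convergence Rate for Contractive Trackers)** *Let $F$ satisfy Assumption 1(i), and let $\widetilde\nabla F$ be a selection of subgradients bounded by $G$. Suppose that*

$$\mathbf E_k\|h_k\|^2\le G^2,\qquad\|\mathbf E_k[h_k]-\widetilde\nabla F(x_k)\|\le L\|y_k-y^*(x_k)\|.$$

*For every sufficiently small constant $\lambda$, Theorems 5, 6 and 7 hold for (15), with these conditions in place of Assumption 1 and (2).*

*Proof.* Lemmas 1 and 2 hold with $G^2$ in place of $C_fC_g$. The map $y^*$ is $(L/\mu)$-Lipschitz, so

$$\|\mathbf E_k[y_{k+1}]-y^*(u_{k+1})\|\le(1-\mu\beta_k)\|y_k-y^*(u_k)\|+\frac{2L}\mu\beta_k\|x_k-u_k\|.$$

With $d_k=\mathbf E\|y_k-y^*(u_k)\|^2$, it follows that

$$d_{k+1}\le(1-\mu\beta_k)d_k+4L^2\mu^{-3}\beta_kr_k+V\beta_k^2,\qquad\mathbf E\|e_k\|^2\le C(d_k+r_k).$$

Set $M_k=r_k+\mu^3d_k/(16L^2)$. Adding Lemma 2 gives (3) when $\lambda$ is small. The recursion also shows that $d_k$ is bounded when $\mathcal X$ is bounded. These are the only facts about $y_k$ used in Section 2.3. ∎

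As an application, let $F=g^{(T)}\circ\cdots\circ g^{(1)}$ satisfy Assumption 1(i), with independently sampled levels. Suppose that every level satisfies the bounds of Assumption 1(iii) globally, that $\nabla g^{(j)}$ is Lipschitz and sampled without bias for $j\ge2$, and that the chain rule gives a subgradient of $F$ in expectation. The innermost level may be nonsmooth. Take

$$H(x,y)=\big(g^{(1)}(x),\ g^{(2)}(y^{(1)}),\ \ldots,\ g^{(T-1)}(y^{(T-2)})\big).$$

In the Euclidean norm $\big(\sum_j(4C_g)^{-j}\|y^{(j)}\|^2\big)^{1/2}$, this map is a contraction in $y$ with modulus $1/2$. Let $h_k$ be the product of the sampled Jacobians at $x_k,y_k^{(1)},\ldots,y_k^{(T-1)}$. Its second moment is at most $C_g^T$. Its mean is a product of bounded factors that are Lipschitz in $y_k$.

Theorem 13 therefore applies. With one plain moving average per level, the exponents $1/3$, $1$ and $1/2$ hold at every depth $T$, with constants that depend on $T$.

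### 4.2 Corrected Moving Averages

Chen, Sun and Yin [5] reduce the lag by evaluating one sample at two consecutive iterates. Up to indexing and projection, their method uses the $x$-update of Algorithm 2 together with

$$y_{t+1}=(1-\beta_t)\big(y_t-g_{w_{t+1}}(x_t)\big)+g_{w_{t+1}}(x_{t+1}).\tag{16}$$

This correction does not improve the convex exponent.

**Theorem 14 (Lower Bound for the Corrected Method)** *For every $k$, there is an instance on a set of diameter at most $3$ that satisfies Assumption 2, with $g_w-g$ required to be bounded only on $\mathcal X$, where (16) samples it. With probability at least $0.9$, for all stepsizes, every output satisfies $F(\bar x)-F^*\ge ck^{-1/3}$.*

*Proof.* Let $\mathcal X=[0,1]\times\mathcal B$, $x_0=0$ and $F(a,b)=-\epsilon a+\psi(\|b\|)$. Define

$$g_w(a,b)=\big(F(a,b)-\tfrac13\sin\langle w,b\rangle,\ a,\ w,\ w\otimes b\big),\qquad f(y^0,\widetilde a,\zeta,Z)=y^0+\tfrac1{10}\phi\big(\widetilde a,(\zeta,Z)\big).$$

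On $\mathcal E$, we have $\widetilde a_t=a_t$ and $a_{t+1}=\Pi_{[0,1]}\{a_t+\alpha_tP_t\}$, and (9) holds. For small $\delta$, induction gives

$$b_{t+1}=(1-\alpha_t)b_t+\alpha_t(w_t/3+o_t)\in\mathcal B,\qquad Z_{t+1}=(1-\beta_t)Z_t+w_{t+1}\otimes\big(b_{t+1}-(1-\beta_t)b_t\big).$$

Here $o_t$ is the contribution of $\nabla_Zf$, which is a multiple of $Z_t$. Hence $o_t$ lies in $\mathrm{span}(w_0,\ldots,w_{t-1})$ and has norm at most $C\delta$. By orthogonality,

$$\|Z_{t+1}\|^2\ge(1-\beta_t)^2\|Z_t\|^2+\alpha_t^2/9.$$

Thus $\|Z_{t_{i+1}}\|^2-(1-B_i)^2\|Z_{t_i}\|^2$ is always nonnegative, and is at least $\alpha_{t_i}^2/36$ when $t_i$ is regular. Summing gives $\sum_{t\text{ regular}}\alpha_t^2\le C\delta^2Q$. By the Cauchy-Schwarz inequality and Lemma 8,

$$\sum_{t\text{ quiet}}\alpha_t\le C\sqrt{k\delta^2Q}+5Q\le CQ.$$

As in Theorem 11(c), Lemma 9 applies with $\chi_t=\epsilon\alpha_t\mathbf 1\{t\text{ is quiet}\}$. It gives $\max_ta_t\le C(\delta+k\delta^3)$, which is at most $1/2$ for $\delta=ck^{-1/3}$ with $c$ small. Every output then has gap at least $\epsilon/2$. ∎

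## 5 Conclusions

We have determined the worst-case convex and strongly convex rates of both SCGD algorithms over all stepsizes. The basic algorithm needs neither two time scales nor a smooth inner function. It has the optimal order for strongly convex and weakly convex problems, and the exact rate $k^{-1/3}$ for convex problems. Extrapolation amplifies gradient noise and makes the worst-case rates slower. Two questions remain: whether the lower bounds persist when the inner dimension is fixed, and whether the monotonicity condition in Theorem 11(c) can be removed.
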